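# Prox-Regular Hulls in Hilbert Spaces and Split Systems with Arbitrarily Many Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we construct a substitute for the convex hull which stays close to the given set. For every infinite-dimensional real Hilbert space and every $\varepsilon>0$, we find a family of uniformly $c\varepsilon$-prox-regular sets, with $c>0$ absolute, which is stable under arbitrary intersections and has a member between any set and its $\varepsilon$-neighborhood. Such families can be made compatible with a bounded linear operator, with a uniform local error bound for the split problem, exactly when the operator has closed range; the constant then depends on the operator. In that case, a projection algorithm for the relaxed split problem converges locally at a linear rate independent of the number of constraints.

**Keywords:** split problems; prox-regular sets; hull operators; nonconvex variational inequalities; error bounds; linear convergence

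**MSC:** 49J52; 49J40; 46T20; 47J25

## 1. Introduction

The theory of variational inequalities goes back to Stampacchia [1]. Given a closed, convex subset $C$ of a Hilbert space and an operator $S$, the problem is to find $x\in C$ such that

$$\langle Sx,y-x\rangle\ge0,\quad\forall y\in C.$$

In 2012, Censor et al. [2] coupled two such problems by a bounded linear operator $A\colon\mathcal H_1\to\mathcal H_2$. In 2016, Kazmi [3] did the same for systems. In 2019, Chen, Pitea and Zhu [4] posed split systems on uniformly prox-regular sets, the nonconvex setting of [5], and added a fixed point constraint. All these problems have the form

$$\text{find } x \text{ such that } x\in X_i\ (i\in I)\ \text{ and }\ Ax\in Y_j\ (j\in J),\tag{1}$$

where $X_i$ and $Y_j$ are solution sets or fixed point sets.

In the monotone, convex theory these sets are convex, and convexity survives intersections and linear inverse images. Uniform prox-regularity survives neither operation. Preservation theorems require a qualification condition [6–8], or an additional hypothesis such as prox-regularity of the union [9]. A smallest superset with a given prox-regularity constant need not exist [10]. Approximation does not immediately help. The Lasry–Lions regularization [11] gives no control of level sets, and the smooth neighborhoods of Azagra and Cepedello Boiso [12] (see also [13]) come without curvature bounds.

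We therefore ask whether a class of prox-regular sets can be stable under the operations in (1) and still approximate every set. We prove the following.

* In every infinite-dimensional Hilbert space, and for every $\varepsilon>0$, there is a hull operator with $X\subset\operatorname{hull}X\subset X+\varepsilon\mathbb B$ for all sets $X$, where $\mathbb B$ is the closed unit ball. Every nonempty intersection of hulls, of any cardinality, is uniformly $c\varepsilon$-prox-regular, with $c$ absolute. At the cost of a smaller $c$, the local error bound for these intersections holds with a constant arbitrarily close to $1$ (Theorem 2).
* Hulls compatible with $A$, with a uniform local error bound for the split problem, exist if and only if $A$ has closed range (Theorem 3).

The main step is Theorem 1. For any prescribed acute angle, it gives a Lipschitz field of unit vectors on an infinite-dimensional Hilbert space such that all curves moving within that angle of the field have uniformly bounded diameter.

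Several ingredients have predecessors. Flows without rest points and with uniformly bounded exact trajectories are known in $\mathbb R^3$ [14]. Moving points along an infinitely long path inside a ball is the idea behind [15,16], and infinite dimension is used to remove critical points in [12,13]. Cutoffs depending on the norm of a tail go back to Moulis [17], and the kernel in Lemma 5 is of Schoenberg's type [18]. Obtaining positive reach from the complement of a parallel set is an idea from [19].

## 2. Preliminaries

All Hilbert spaces are real. For a closed subset $C$ of a Hilbert space $\mathcal H$, we write $dist_C$ for the distance to $C$ and $Proj_C$ for the metric projection.

**Definition 1.** [20] *A vector $n$ belongs to the proximal normal cone $N_C^P(x)$, $x\in C$, if there is $\alpha>0$ such that $\langle n,y-x\rangle\le\alpha\|y-x\|^2$ for all $y\in C$ near $x$.*

**Definition 2.** [21,22] *A nonempty, closed set $C$ is uniformly $l$-prox-regular if*

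$$\langle n,y-x\rangle\le\frac{\|n\|}{2l}\|y-x\|^2,\quad\forall x,y\in C,\ n\in N^P_C(x).$$

**Proposition 1.** [21,22] *Let $C$ be uniformly $l$-prox-regular and $0<l'<l$. On $\{dist_C<l'\}$, the projection is nonempty, single-valued and $\frac{l}{l-l'}$-Lipschitz, and $\nabla dist_C^2(x)=2(x-Proj_C(x))$.*

**Example 1.** *The function $f(t)=t^6(1+t^6)^{-1}\sin^2(1/t)$, $f(0)=0$, has a bounded second derivative, so its epigraph is uniformly prox-regular. The intersection of this epigraph with the lower half-plane consists of the origin and the points $(1/(k\pi),0)$, $k\in\mathbb Z\setminus\{0\}$. It is not uniformly prox-regular.*

We now define the objects to be constructed.

**Definition 3.** *A family $\mathcal F$ of closed subsets of $\mathcal H$ is an $(\varepsilon,l)$-hull system if:*

* *(i) Every intersection of members of $\mathcal F$ belongs to $\mathcal F$;*
* *(ii) Every nonempty member is uniformly $l$-prox-regular;*
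* *(iii) For every $X\subset\mathcal H$, some $C\in\mathcal F$ satisfies $X\subset C\subset X+\varepsilon\mathbb B$.*

*The hull of $X$ is the smallest member containing $X$.*

By a curve we mean a Lipschitz map from a compact interval into $\mathcal H$. Conditions on its derivative are understood almost everywhere.

**Definition 4.** *Let $V$ be a field of unit vectors and $\theta\in(0,1]$. A curve $x$ is a $\theta$-curve of $V$ if $\langle x',V(x)\rangle\ge\theta\|x'\|$.*

## 3. Prox-Regular Hulls

We begin with a notion of convexity in which segments are bent along a vector field. The first two lemmas hold in every Hilbert space.

**Definition 5.** *Let $W\colon\mathcal H\to\mathcal H$ be Lipschitz with $\|W\|\le M$, and let $l>0$. A closed set $C$ is $(W,l)$-convex if*

$$x+t(y-x)+u+\sigma W(x)\in C$$

*whenever $x,y\in C$, $t\in[0,1]$, $u\in\mathcal H$, and $\frac tl\|y-x\|^2+\|u\|\le\sigma\le l$.*

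Clearly, any intersection of $(W,l)$-convex sets is $(W,l)$-convex.

**Lemma 1.** *Let $C$ be nonempty and $(W,l)$-convex. Then:*

* *(i) $C$ is uniformly $\frac l{2M}$-prox-regular, and $\langle n,W(x)\rangle\le-\|n\|$ for $n\in N_C^P(x)$;*
* *(ii) If $l\operatorname{Lip}W\le\eta$, $dist_C(x)\le\Delta$ and $(1+\eta)\Delta<l$, then $x+(1+\eta)\Delta W(x)\in C$.*

**Proof.** Let $0\ne n\in N_C^P(x)$ and $y\in C$. Taking $u=0$, $\sigma=t\|y-x\|^2/l$ and letting $t\downarrow0$, we get

$$\langle n,\;y-x+l^{-1}\|y-x\|^2W(x)\rangle\le0,$$

which gives the prox-regularity. Taking $t=0$, $u=\sigma n/\|n\|$ and letting $\sigma\downarrow0$ completes (i).

For (ii), since $C$ is closed, we may suppose that some $\bar x\in C$ has $\|x-\bar x\|\le\Delta$. With $\sigma=(1+\eta)\Delta$, we have $x+\sigma W(x)=\bar x+u+\sigma W(\bar x)$, where $\|u\|\le(1+\sigma\operatorname{Lip}W)\Delta\le\sigma$. □

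**Lemma 2.** *Suppose that every curve satisfying*

$$\|x'-W(x)\|\le1+\eta\tag{2}$$

*has diameter at most $D$, and that $(M+3)\,l\operatorname{Lip}W\le\eta$. Then the $(W,l)$-convex sets form a $(D+l,\frac l{2M})$-hull system.*

**Proof.** Only Definition 3(iii) remains to be checked. Let $B(x,r)$ denote an open ball. Let $R$ be the set of points reached by curves (2) starting in $X+B(0,l)$, and put $C=\{x:B(x,l)\subset R\}$. This set is closed, and $X\subset C\subset X+(D+l)\mathbb B$.

Take $x,y,t,u,\sigma$ as in Definition 5. Put $x_t=x+t(y-x)$ and $\zeta=t(1-t)\|y-x\|^2/l$. Then $\zeta<l$ and $\|x_t-x\|\le l$. For $w\notin R$,

$$\|x_t-w\|^2=(1-t)\|x-w\|^2+t\|y-w\|^2-l\zeta\ge(l-\zeta)^2,$$

so $B(x_t,l-\zeta)\subset R$. A segment starting in this ball, with constant velocity in $W(x)+\mathbb B$, stays within $(M+3)l$ of $x$ up to time $\sigma$. It therefore satisfies (2). Hence

$$R\supset B\big(x_t+\sigma W(x),\,l-\zeta+\sigma\big)\supset B\big(x_t+u+\sigma W(x),\,l\big).\qquad\square$$

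For the rest of this section, $\mathcal H$ is infinite-dimensional, and $F$ is a Hilbert space of the same Hilbert dimension. Until the end of the proof of Theorem 1, the letter $c$ and the constants in $O(\cdot)$ denote positive absolute constants, which may change from line to line.

Our field will be close to the normalized negative gradient of a bounded function. Such a function always has almost critical points, near which a curve could wander. We arrange that, near them, some coordinates of $x$ record a nearby point $a$ with precision $e^{-\lambda}$. A curve of unit speed can then move $a$ only at speed $O(e^{-\lambda})$, while the field forces $\lambda$ to change steadily. The next lemma provides these coordinates.

**Lemma 3.** *For each $s\in(0,1]$, there are maps $h\colon\mathcal H\to[0,20]$, $v\colon\mathcal H\to F$ and linear isometries $J(x)\colon F\to\mathcal H$ with the following properties, where $g=(h-4)/s$ and $z(x)=x-J(x)v(x)$:*

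* *(i) $\|v\|^2\le21/s^2$, and $J$ is $O(s)$-Lipschitz. The derivatives of $g$, $v$, $z$ are $O(1)$ and $O(s)$-Lipschitz. At some point, $h$ and $v$ both vanish;*
* *(ii) $\|\nabla g\|\ge1/3$ wherever $3\le h\le17$;*
* *(iii) $J(x+J(x)\xi)=J(x)$ for all $\xi\in F$. Wherever $h<8$, we have $Dv\,J=I$, and $J^*\nabla g$ is a nonnegative multiple of $v$.*

*The function $20-h$ has the same properties, with other maps $v$ and $J$.*

**Proof.** It suffices to treat $s=1$, and then use $h(sx)$, $v(sx)/s$ and $J(sx)$.

Take a Hilbert space $\mathcal E$ of the same dimension as $\mathcal H$, and a unit vector $e_0\in\mathcal E$. Identify $\mathcal E\otimes F$ with $\mathcal E$, and $\mathcal H$ with $L^2(\mathbb R;\mathcal E\oplus\mathcal E)$. For $x\in\mathcal H$, put

$$\hat x=(x^+,x^-)=x+(e_0,e_0)\mathbf 1_{(-\infty,0)},\qquad\tau^\pm(r)=\int_r^\infty|x^\pm|^2,\qquad\tau=\tau^++\tau^-.$$

The continuous functions $\tau^\pm$ decrease from $+\infty$ to $0$.

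If $\alpha$ is smooth and vanishes on $[b,\infty)$, then $x\mapsto\alpha(\tau)\hat x$ is a bounded map into $L^2$ with a bounded, Lipschitz derivative. Indeed, the first two derivatives of $\tau(r)$ with respect to $x$ have norms at most $2\sqrt{\tau(r)}$ and $2$, and $\hat x$ has norm $\sqrt b$ on $\{\tau\le b\}$. So the pointwise derivatives of $\alpha(\tau)\hat x$ of order at most two, in unit directions, are bounded in $L^2$. The same holds for $\alpha(\tau^+)x^+$.

Fix a smooth, nonincreasing $\alpha$ equal to $1$ on $(-\infty,19]$ and to $0$ on $[21,\infty)$, with $\int_0^\infty\alpha=20$. Fix a smooth $\vartheta$ vanishing on $[1,\infty)$, with $\int_0^1\vartheta^2=1$. Define

$$h(x)=\int\alpha(\tau)|x^-|^2,\qquad J(x)\xi=\big(0,\ \vartheta(\tau^+)x^+\otimes\xi\big),\qquad v(x)=J(x)^*\big(\alpha(\tau)\hat x\big).$$

The function $\vartheta(\tau^+)x^+$ has norm one, so $J(x)$ is an isometry. Since $h=\langle\alpha(\tau)x^-,\alpha(\tau-2)x^-\rangle$, the estimates in (i) follow from the preceding paragraph. Both $h$ and $v$ vanish if $x^-=0$ on $\{\tau\le21\}$.

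The measure $d\mu=|\alpha'(\tau)||\hat x|^2dr$ is a probability measure carried by $\{19\le\tau\le21\}$. By Fubini's theorem, $h=\int\tau^-d\mu$ and $20-h=\int\tau^+d\mu$. Hence

$$|\tau^--h|\le2,\qquad|\tau^+-(20-h)|\le2\qquad\text{on }\{19\le\tau\le21\}.\tag{3}$$

Let $u=\frac12(-x^+,x^-)\mathbf 1_{\{\tau\le21\}}$, so that $\|u\|<3$. On $\{\tau\le21\}$, the derivative of $\tau$ along $u$ is $\tau^--\tau^+$. Thus,

$$\langle\nabla h,u\rangle=h-\int|\alpha'(\tau)|(\tau^--\tau^+)|x^-|^2=\int|\alpha'(\tau)|\big(\tau^-|x^+|^2+\tau^+|x^-|^2\big).$$

By (3), this is at least $1$ when $3\le h\le17$, which proves (ii).

Adding $J(x)\xi$ does not change $x^+$, so it does not change $J$. Suppose that $h<8$. By (3), $\tau^+\ge9$ where $\tau=19$, so $J(x)\xi$ is supported in $\{\tau<19\}$. There $\alpha(\tau)=1$, and it follows that $Dv\,J=I$. Moreover, the derivative of $\tau$ along $J(x)\xi$ equals $2\langle v,\xi\rangle$ on $\{\tau\ge19\}$. Therefore,

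$$\langle\nabla h,J(x)\xi\rangle=2\langle v,\xi\rangle\Big(1-\int|\alpha'(\tau)||x^-|^2\Big),$$

and the last factor is nonnegative. This proves (iii). Exchanging the signs $+$ and $-$ gives the last assertion. □

Fix a smooth $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,6]$ and to $0$ on $[7,\infty)$, with $|\chi'|\le2$. Writing $g_+=\max\{g,0\}$, put

$$L=\chi(h)\|v\|^2+21g_+^2,\qquad Z=\{L=0\}=\{v=0,\ g\le0\}.$$

The function $L$ is bounded and has a Lipschitz gradient.

**Lemma 4.** *On $\{h\le17\}$, we have $\|\nabla L\|\ge c\sqrt L$ and $\|\nabla L\|\ge c\min\{1,dist_Z\}$. If $s$ is small enough, then $Z$ is uniformly $1$-prox-regular.*

**Proof.** We have $\nabla L=2\chi\,Dv^*v+\beta\nabla g$, where $\beta=s\chi'\|v\|^2+42g_+$. Since $g\ge2/s$ wherever $\chi'\ne0$, we get $\beta\ge21g_+$. By Lemma 3(iii),

$$J^*\nabla L=\omega v\quad\text{with }\omega\ge2\chi,\qquad\text{on }\{h<8\}.\tag{4}$$

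So $2\chi\|v\|\le\|\nabla L\|$ everywhere. Lemma 3(ii) then gives $g_+=O(\|\nabla L\|)$ on $\{h\le17\}$, and the first inequality follows.

If $L(x)\le1$, the negative gradient flow of $L$ from $x$ stays in $\{L\le1\}\subset\{h\le5\}$. Along it, $(\sqrt L)'\le-c\|\nabla L\|$. Hence it has length $O(\sqrt{L(x)})$ and converges to a point of $Z$. This yields the second inequality.

Let $n\in N_Z^P(a)$. At $a$, we have $Dv\,J=I$ and $J^*\nabla g=0$. So $Dv$ is onto, and so is $(Dv,Dg)$ if $g(a)=0$. The Lagrange multiplier rule gives $n=Dv(a)^*\xi+\nu\nabla g(a)$, with $\nu\ge0$ and $\nu g(a)=0$. Here $\xi=J^*n$, whence $\|\xi\|+\nu=O(\|n\|)$. By Taylor's formula, $\langle n,a'-a\rangle\le O(s)\|n\|\|a'-a\|^2$ for all $a'\in Z$. □

**Lemma 5.** *There are a unit vector $e\in F$ and a smooth map $\Gamma\colon\mathcal H\times[0,\infty)\to F$ with the following properties, where $\Psi(a,\lambda)=(a,\Gamma(a,\lambda))$ and $q=\partial_\lambda\Gamma$:*

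* *(i) $\Gamma=(1-e^{-\lambda})e$ for $\lambda\le1$. For all $\lambda$, we have $0\le2-\|\Gamma\|^2=O(e^{-\lambda})$, $\|q\|\ge c$ and $\langle\Gamma,q\rangle\ge e^{-\lambda}(1-e^{-\lambda})$, and $q$ is orthogonal to the range of $D_a\Gamma$;*
* *(ii) For $\lambda_0\ge0$, the first two derivatives of $\Psi$ in the variables $(e^{\lambda_0}a,\lambda)$ are $O(1)$ where $|\lambda-\lambda_0|\le1$;*
* *(iii) If $\sigma=\|\Psi(a,\lambda)-\Psi(a',\lambda')\|\le c$, then $e^\lambda\|a-a'\|+|\lambda-\lambda'|=O(\sigma)$;*
* *(iv) For small $s$, the set $\mathcal K=\Psi(Z\times[0,\infty))$ is closed and uniformly $c$-prox-regular in $\mathcal H\times F$.*

**Proof.** Let $\gamma(a)=e^{-\|a\|^2}\bigoplus_{n\ge0}(2^n/n!)^{1/2}a^{\otimes n}$, with values in the Fock space of $\mathcal H$. Then $\langle\gamma(a),\gamma(a')\rangle=e^{-\|a-a'\|^2}$. This kernel is translation invariant, so each derivative of $\gamma$ is bounded.

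For $\delta>0$, let $\Phi(a,\delta)$ be the square-integrable function $r\mapsto\sqrt2\,\delta e^{-r\delta^2}\gamma(\sqrt r\,a)$ on $(0,\infty)$. The space of such functions has the dimension of $F$, and we identify it with $e^\perp\subset F$. Integration gives $\|\Phi\|=1$ and

$$\|\Phi(a,\delta)-\Phi(a',\delta')\|^2=\frac{2\Delta^2}{\Delta^2+2\delta\delta'},\qquad\Delta^2=\|a-a'\|^2+(\delta-\delta')^2.\tag{5}$$

In particular, $\delta\,D\Phi$ is an isometry, and its range is orthogonal to $\Phi$.

Choose a smooth, nondecreasing $b$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define

$$\Gamma(a,\lambda)=(1-e^{-\lambda})e+b(\lambda)\Phi(a,e^{-\lambda}).$$

Then $\|\Gamma\|^2=(1-e^{-\lambda})^2+b^2$ and $\|q\|^2=e^{-2\lambda}+b'^2+b^2$, and (i) follows. Differentiating the formula for $\Phi$ gives (ii), because $\int_0^\infty\delta^2e^{-2r\delta^2}(r\delta^2)^j\,dr$ does not depend on $\delta$.

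If $\lambda\le3$, assertion (iii) follows from the components $a$ and $\langle\Gamma,e\rangle$ of $\Psi$. If $\lambda>3$, the latter component gives $\lambda'>2$, and (5) yields $\Delta^2\le2\sigma^2\delta\delta'$ for $\delta=e^{-\lambda}$, $\delta'=e^{-\lambda'}$. Since $(\delta-\delta')^2\ge\delta\delta'(\lambda-\lambda')^2$, we again obtain (iii).

By (iii), $\mathcal K$ is closed. Let $n$ be a proximal normal to $\mathcal K$ at $\Psi(a,\lambda_0)$. In the variables $y$ of (ii), the parameter set is $e^{\lambda_0}Z\times[0,\infty)$. It is uniformly $1$-prox-regular, and $D\Psi^*n$ is a proximal normal to it. For $\Psi(y')\in\mathcal K$ within a small absolute distance of $\Psi(y)$, (ii) and (iii) give

$$\langle n,\Psi(y')-\Psi(y)\rangle\le O(\|n\|)\|y'-y\|^2\le O(\|n\|)\|\Psi(y')-\Psi(y)\|^2.$$

For the remaining points, the final bound follows from the Cauchy–Schwarz inequality. □

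From now on, $\rho>0$ is small and $s=\rho^3$. Put

$$p(x)=(z(x),v(x)),\qquad d(x)=dist_{\mathcal K}(p(x)),\qquad\mathcal T=\{d<3\sqrt\rho\}.$$

The function $d$ is $O(1)$-Lipschitz and vanishes on $Z$. By Lemma 4,

$$\|\nabla L\|\ge c\min\{1,d\}\quad\text{on }\{h\le17\}.\tag{6}$$

For $x\in\mathcal T$, write $Proj_{\mathcal K}(p(x))=\Psi(a,\lambda)$. This makes $a$, $\lambda$, $\Gamma$, $q$ locally $O(1)$-Lipschitz functions of $x$. Minimality with respect to $\lambda$ gives

$$\langle v-\Gamma,q\rangle=0\ \text{ if }\lambda>0,\qquad\langle v-\Gamma,q\rangle\le0\ \text{ if }\lambda=0.\tag{7}$$

Put $k=a+J(a)\Gamma$. Both $k$ and $x=z+J(z)v$ lie in the ball of radius $2$ about $a$, on which $h<5$. By Lemma 3(iii), $p(k)=\Psi(a,\lambda)$ and $J(a)^*\nabla g(a)=0$. With Lemma 3(i), we obtain on $\mathcal T$

$$\|k-x\|=O(d),\qquad g(k)\le O(s),\qquad L=\|\Gamma\|^2+O(d+s)\le3.\tag{8}$$

Lemma 3(iii) also gives $Dp\,Jq=(0,q)$, and so

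$$\langle\nabla d^2,Jq\rangle=2\langle v-\Gamma,q\rangle.\tag{9}$$

Fix a smooth, convex function $\varphi$ with $\varphi(t)=0$ for $t\le-1$ and $\varphi(t)=t$ for $t\ge1$. Define

$$P=\frac{d^2}{\rho^2}-2,\qquad E=\begin{cases}L-\varphi(L-P)&\text{on }\mathcal T,\\L&\text{elsewhere.}\end{cases}$$

Then $E=P$ on $\{d\le\rho\}$, $E\ge-1$ on $\{d\ge\rho\}$, and $E=L$ on $\{d\ge3\rho\}$. Thus, $E$ is bounded and has a Lipschitz gradient, with bounds depending only on $\rho$.

**Lemma 6.** *Let $\Sigma=\{h\le17,\ d\ge\rho/2,\ \|\nabla E\|\le\rho^2\}$. For small $\rho$, every point of $\Sigma$ satisfies*

$$\rho<d<3\rho,\qquad\langle\nabla E,Jq\rangle\ge0,\qquad E=2+O(\rho).$$

**Proof.** Let $x\in\Sigma$. By (6), $d<3\rho$. Write $\nabla E=(1-m)\nabla L+m\nabla P$, where $m=\varphi'(L-P)\in[0,1]$. The vector $u=k-x$ has norm $O(\rho)$, and $Dp(x)u=\Psi(a,\lambda)-p(x)+O(s\rho^2)$. Hence $\langle\nabla P,u\rangle\le-1/4$, and

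$$\frac m4\le(1-m)\langle\nabla L,u\rangle+O(\rho^3).\tag{10}$$

Since $\nabla L=O(1)$ on $\mathcal T$, we get $m=O(\rho)$. In particular, $d>\rho$. Convexity of $\varphi$ gives $0\le L-E\le2m=O(\rho)$.

Suppose that $\lambda\le1$. Then $\langle\Gamma,v-\Gamma\rangle=0$, by (7) and Lemma 5(i). Using (8), we find

$$\langle\nabla L,u\rangle=2\langle v,\Gamma-v\rangle+42g_+(x)\big(g(k)-g(x)\big)+O(s)\le O(s).$$

So (10) gives $m=O(\rho^3)$. As $\nabla P=O(1/\rho)$, it follows that $\nabla L=O(\rho^2)$, contrary to (6).

Therefore, $\lambda>1$. From (4), (7), (9) and Lemma 5(i),

$$\langle\nabla E,Jq\rangle\ge2(1-m)\langle\Gamma,q\rangle\ge ce^{-\lambda}.$$

This proves the second assertion and shows that $e^{-\lambda}=O(\rho^2)$. Hence $\|\Gamma\|^2=2+O(\rho^2)$, and the last assertion follows from (8). □

**Theorem 1.** *For every $\theta\in(0,1]$, there is $D(\theta)<\infty$ with the following property. Every infinite-dimensional Hilbert space carries a $1$-Lipschitz field $V$ of unit vectors whose $\theta$-curves all have diameter at most $D(\theta)$.*

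**Proof.** By rescaling, it suffices to bound $\operatorname{Lip}V$ and the diameters in terms of $\theta$ alone. Take $\rho=c_*\theta^2$, with a sufficiently small absolute constant $c_*$.

*Step 1: The field.* Let $\psi$ equal $-1$ on $[0,\rho/2]$, $1$ on $[\rho,\sqrt\rho]$, and $0$ on $[2\sqrt\rho,\infty)$, and let it be affine on the two remaining intervals. Put

$$N=\frac{Dv^*q}{\|q\|^2}\ \text{ on }\mathcal T,\qquad G=\nabla E+\rho^3\psi(d)N,$$

where the last term is zero outside $\mathcal T$. Note that $N=O(1)$ and $\langle N,Jq\rangle=1$.

On $\Sigma$, Lemma 6 gives $\langle G,Jq\rangle\ge\rho^3$. On $\{d\le\rho/2\}$, relations (7) and (9) give $\langle G,Jq\rangle\le-\rho^3$. On the rest of $\{h\le17\}$, we have $\|\nabla E\|>\rho^2$. Thus,

$$\|G\|\ge c\rho^3\quad\text{on }\{h\le17\}.\tag{11}$$

Construct $\tilde G$ in the same way from $20-h$. Define $V=-G/\|G\|$ on $\{h\le13\}$ and $V=\tilde G/\|\tilde G\|$ on $\{h\ge7\}$. Both formulas give $-\nabla h/\|\nabla h\|$ on the overlap. So $V$ is well defined, and $\operatorname{Lip}V$ is bounded in terms of $\rho$.

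A $\theta$-curve crosses $\{h=10\}$ at most once. Its part in $\{h\ge10\}$, traversed backwards, is a $\theta$-curve of $-\tilde G/\|\tilde G\|$. By symmetry, it is enough to consider a $\theta$-curve $x(t)$ in $\{h\le10\}$, parametrized by arc length. Along it, $E'\le-\theta\|G\|+O(\rho^3)$, and so

$$E'\le-\tfrac12\theta\|\nabla E\|\quad\text{whenever }\|\nabla E\|>\rho^2.\tag{12}$$

*Step 2: Arcs contained in $\{d\le\rho/2\}$ or in $\{\rho\le d\le\sqrt\rho\}$.* On such an arc, $\psi(d)$ is a constant $\pm1$ and $|E|\le3$. Put

$$\Lambda=\lambda+\frac{\langle v-\Gamma,q\rangle}{\|q\|^2}=\lambda+O(1).$$

Since $q$ is orthogonal to the range of $D_a\Gamma$, we have $\langle\Gamma',q\rangle=\lambda'\|q\|^2$. Hence $\Lambda'=\langle N,x'\rangle+O(d)$. By (11) and the choice of $\rho$,

$$\big(\rho^{-3}E\pm\Lambda\big)'=\rho^{-3}\langle G,x'\rangle+O(\sqrt\rho)\le-c\theta.$$

Therefore, $|\lambda(t)-\lambda(t')|\ge c\theta|t-t'|-O(\rho^{-3})$. For each integer $j\ge0$, the times at which $\lambda\in[j,j+1]$ thus have measure $O(\theta^{-1}\rho^{-3})$. By Lemma 5(iii), $\|a'\|=O(e^{-\lambda})$, so

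$$\int\|a'\|\,dt\le O(\theta^{-1}\rho^{-3})\sum_{j\ge0}e^{-j}.$$

As $\|x-a\|\le2$, the arc has diameter $O(\theta^{-1}\rho^{-3})$, whatever its length.

*Step 3: Arcs with both endpoints in $\Sigma$.* By (12) and Lemma 6, $E=P$ decreases strictly on $\{\rho/2\le d\le\rho\}$. So the curve cannot leave $\{d\le\rho/2\}$, and an arc ending in $\Sigma$ does not meet this set.

Consequently, $E$ decreases on every excursion of the arc away from the closed set $\Sigma$. By Lemma 6, the decrease on each excursion is $O(\rho)$, and $E=2+O(\rho)$ on the whole arc. In particular, $d>\rho$ there.

Suppose that an excursion reaches $d=\sqrt\rho$. It then spends a time at least $c\sqrt\rho$ in $\{d\ge3\rho\}$, where $L=E\ge1$ and $\|\nabla E\|\ge c$, by Lemma 4. By (12), $E$ decreases by at least $c\theta\sqrt\rho=c\rho/\sqrt{c_*}$. This is impossible for small $c_*$. Hence the arc lies in $\{\rho\le d\le\sqrt\rho\}$, and Step 2 applies to it.

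*Step 4: The whole curve.* Remove the arc between the first and last visits to $\Sigma$, and the final arc in $\{d\le\rho/2\}$, when these exist. Both have bounded diameter, by Steps 2 and 3. At most two arcs remain, and $\|\nabla E\|>\rho^2$ on them. By (12), each has length at most $2(\sup E-\inf E)/(\theta\rho^2)$. All these bounds depend only on $\theta$. □

We can now prove the main result.

**Theorem 2.** *For every $\eta\in(0,1]$, there is $c=c(\eta)>0$ with the following property. For every infinite-dimensional Hilbert space $\mathcal H$ and every $\varepsilon>0$, there are an $(\varepsilon,c\varepsilon)$-hull system $\mathcal F$ in $\mathcal H$ and a Lipschitz field $V$ of unit vectors such that:*

* *(i) $(1+\eta)\langle n,V(x)\rangle\le-\|n\|$ for all $C\in\mathcal F$, $x\in C$ and $n\in N_C^P(x)$;*
* *(ii) If $\{C_i\}_{i\in I}\subset\mathcal F$ is any nonempty family and $\sup_idist_{C_i}(x)\le c\varepsilon$, then $C=\bigcap_iC_i$ is nonempty and*

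$$dist_C(x)\le(1+\eta)\sup_{i\in I}dist_{C_i}(x).$$

**Proof.** Put $\eta'=\eta/5$, $\theta=\eta'/5$ and $r=\varepsilon/(D(\theta)+1)$. Rescale the field of Theorem 1 so that $\operatorname{Lip}V\le1/r$ and its $\theta$-curves have diameter at most $rD(\theta)$. Let $W=(1+2\eta')V$ and $l=\eta'r/18$.

If $\|x'-W(x)\|\le1+\eta'$, then $\langle x',V(x)\rangle\ge\eta'$ and $\|x'\|\le5$, so $x$ is a $\theta$-curve. By Lemma 2, with $M=3$, the $(W,l)$-convex sets form an $(\varepsilon,l/6)$-hull system. Put $c=l/(6\varepsilon)$.

Assertion (i) follows from Lemma 1(i). If $\Delta=\sup_idist_{C_i}(x)\le c\varepsilon$, Lemma 1(ii) shows that the single point $x+(1+\eta')\Delta W(x)$ belongs to every $C_i$. Since $(1+\eta')(1+2\eta')\le1+\eta$, assertion (ii) follows. □

## 4. Split Systems and Iterative Algorithm

Let $A\colon\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between Hilbert spaces of any dimension, normalized so that $\|A\|\le1$. For families of nonempty sets $C_i\subset\mathcal H_1$ and $Q_j\subset\mathcal H_2$, put

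$$\Omega=\bigcap_{i\in I}C_i\cap\bigcap_{j\in J}A^{-1}(Q_j),\qquad\Delta(x)=\sup\big\{dist_{C_i}(x),\ dist_{Q_j}(Ax):i\in I,\ j\in J\big\}.$$

**Theorem 3.** *The following assertions are equivalent:*

* *(a) The range of $A$ is closed;*
* *(b) There is $c\in(0,1)$ such that, for every $\varepsilon>0$, there are $(\varepsilon,c\varepsilon)$-hull systems $\mathcal F_1$ in $\mathcal H_1$ and $\mathcal F_2$ in $\mathcal H_2$ with $A^{-1}(Q)\in\mathcal F_1$ for all $Q\in\mathcal F_2$, and such that, for all families $\{C_i\}\subset\mathcal F_1$ and $\{Q_j\}\subset\mathcal F_2$,*

$$\Delta(x)\le c\varepsilon\quad\Longrightarrow\quad\Omega\ne\emptyset\ \text{ and }\ dist_\Omega(x)\le\Delta(x)/c.\tag{13}$$

**Proof.** We first show that every Hilbert space carries a bounded Lipschitz field $U$, with $U(0)=0$, for which the curves satisfying $\|x'-U(x)\|\le2$ have uniformly bounded diameter.

In $\mathbb R^n$, take $U(x)=(3\sin x_i)_i$. No coordinate can cross a minimum point of the sine upwards, or a maximum point downwards. In infinite dimension, take $U(x)=3\min\{1,\|x\|\}V(x)$, with $V$ given by Theorem 1 for $\theta=1/5$. Outside $\mathbb B$, the curves in question are $\theta$-curves. So those which miss $\mathbb B$ have diameter at most $D(1/5)$, and the others stay within $1+D(1/5)$ of the origin.

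Assume (a). Let $U_0$, $U_1$, $U_2$ be such fields on $\ker A$, on $A(\mathcal H_1)$ and on $A(\mathcal H_1)^\perp$. Let $P_0$, $P_1$, $P_2$ be the corresponding orthogonal projections, and let $A^\dagger\colon A(\mathcal H_1)\to(\ker A)^\perp$ be the bounded inverse of $A$. Define

$$W_1(x)=A^\dagger U_1(Ax)+U_0(P_0x),\qquad W_2(y)=U_1(P_1y)+U_2(P_2y).$$

Since $U_2(0)=0$, we have

$$AW_1(x)=W_2(Ax).\tag{14}$$

If $\|x'-W_1(x)\|\le2$, then $Ax$ and $P_0x$ satisfy the same inequality for $U_1$ and $U_0$. Thus, the curves $x=A^\dagger Ax+P_0x$ have uniformly bounded diameter. The same holds for $W_2$.

By Lemma 2, with $\eta=1$ and a common small $l$, the $(W_1,l)$-convex sets and the $(W_2,l)$-convex sets form hull systems. By (14) and $\|A\|\le1$, the inverse image of a $(W_2,l)$-convex set is $(W_1,l)$-convex. If $2\Delta(x)<l$, then Lemma 1(ii) and (14) give $x+2\Delta(x)W_1(x)\in\Omega$. This proves (b) for one value of $\varepsilon$, and dilations give all other values with the same $c$.

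Conversely, assume (b), and suppose that the range is not closed. By the closed range theorem, there is a unit vector $e\in\overline{A(\mathcal H_1)}$ with $\|A^*e\|\le c/8$. Let $Q\in\mathcal F_2$ be the hull of $\{y:\langle y,e\rangle\le0\}$. Put $r=c\varepsilon$ and

$$m=\sup\{\langle Ax,e\rangle:Ax\in Q\}\in[0,\varepsilon].$$

Choose $x$ with $Ax\in Q$ and $\langle Ax,e\rangle>m-r/4$, and choose $u$ with $\|Au\|\le r$ and $\langle Au,e\rangle\ge r/2$. By (13), applied to $\mathcal H_1$ and $Q$, some $\bar x\in A^{-1}(Q)$ has $\|\bar x-x-u\|\le2r/c$. Then $\langle A\bar x,e\rangle>m-r/4+r/2-r/4=m$, a contradiction. □

Suppose now that $A$ has closed range, and let $C_i$ and $Q_j$ be the hulls of the sets $X_i$ and $Y_j$ in problem (1). Then $\Omega$ contains every solution to (1), and each point of $\Omega$ satisfies every constraint up to distance $\varepsilon$. Since $\Omega\in\mathcal F_1$, it is uniformly $c\varepsilon$-prox-regular whenever it is nonempty. Passing to product spaces, this covers the split systems of [4] whose linear operators have closed range, with no assumption on the nonlinear operators.

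We next consider a projection algorithm with remotest-set control, as in [23]. Given $x_n$, select a constraint whose distance is at least $\Delta(x_n)/2$. According to its type, compute

$$x_{n+1}=Proj_{C_i}(x_n)\qquad\text{or}\qquad x_{n+1}=x_n+A^*\big(Proj_{Q_j}(Ax_n)-Ax_n\big).\tag{15}$$

Once (13) is available, convergence follows by a standard argument (compare [23,24]).

**Theorem 4.** *Let $A$ have closed range, let $c$, $\mathcal F_1$, $\mathcal F_2$ be as in Theorem 3, and let $\{C_i\}\subset\mathcal F_1$, $\{Q_j\}\subset\mathcal F_2$ be families of any cardinality. If $\Delta(x_0)\le c^4\varepsilon/32$, then the sequence (15) is well defined and converges strongly to some $x^*\in\Omega$. Moreover,*

$$\|x_n-x^*\|\le\frac{16\,\Delta(x_0)}{c^3}\Big(1-\frac{c^2}{16}\Big)^n.$$

**Proof.** Put $d_n=dist_\Omega(x_n)$, so that $\Delta(x_n)\le d_n$. By (13), $d_0\le\Delta(x_0)/c\le c^3\varepsilon/32$. Suppose that $d_n\le d_0$. By Proposition 1, the projections in (15) and the point $y=Proj_\Omega(x_n)$ exist.

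Consider a step of the second type; the first is the same with $A=I$. Put $b=Proj_{Q_j}(Ax_n)$ and $w=Ax_n-b\in N^P_{Q_j}(b)$. By (13), $cd_n/2\le\|w\|\le d_n$, and hence $\|Ay-b\|\le2d_n$. By Definition 2,

$$\begin{aligned}d_{n+1}^2\le\|x_n-A^*w-y\|^2&=d_n^2-2\|w\|^2+\|A^*w\|^2+2\langle w,Ay-b\rangle\\&\le d_n^2-\frac{c^2}4d_n^2+\frac{4d_n^3}{c\varepsilon}\le\Big(1-\frac{c^2}8\Big)d_n^2.\end{aligned}$$

Thus, $d_n\le(1-c^2/16)^nd_0$ for all $n$. Since $\|x_{n+1}-x_n\|\le d_n$, summation completes the proof. □

## 5. Examples

The first example shows that parallel sets cannot serve as hulls.

**Example 2.** *Let $\{e_n\}$ be orthonormal, let $\{r_n\}$ enumerate the rationals in $(0,1)$, and put $X=\{4e_{2n}\pm r_ne_{2n+1}:n\ge1\}$. For every $t\in(0,1)$, the set $X+t\mathbb B$ has pairs of components which are balls with arbitrarily small positive gaps. The midpoint of each gap has two projections. So none of these sets is uniformly prox-regular.*

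The linear dependence on $\varepsilon$ in Theorem 2 is optimal.

**Example 3.** *Let $X=\{\|x\|\ge2\varepsilon\}$, and let $C$ be uniformly $l$-prox-regular with $X\subset C\subset X+\varepsilon\mathbb B$. Then $0\notin C$. If $l>2\varepsilon$, the origin has a projection onto $C$, and Definition 2 yields an open ball of radius $l$ which misses $C$. This contradicts $X\subset C$. Hence $l\le2\varepsilon$.*

Finally, passing to hulls does not make variational inequalities solvable.

**Example 4.** *Let $V$ and $\mathcal F$ be as in Theorem 2, and put $S=-V$. By Theorem 2(i), the nonconvex variational inequality $0\in Sx+N_C^P(x)$ has no solution for any $C\in\mathcal F$.*

## 6. Conclusions

We showed that every infinite-dimensional Hilbert space has a class of uniformly prox-regular sets which approximates all sets from outside and is stable under arbitrary intersections, with no loss in the constant. For operators with closed range, this gives a regular relaxation of every split problem, whatever the number and nature of its constraints.

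The relaxation is existential, and we do not estimate the cost of projecting onto a hull. It approximates each constraint separately, so its solutions need not be close to exact solutions of (1). In $\mathbb R^n$, the constant obtained in Theorem 3 depends on $n$, and we do not know whether this dependence can be removed.

## References

1. Stampacchia, G. Formes bilinéaires coercitives sur les ensembles convexes. *C. R. Acad. Sci. Paris* **1964**, *258*, 4413–4416.
2. Censor, Y.; Gibali, A.; Reich, S. Algorithms for the split variational inequality problem. *Numer. Algor.* **2012**, *59*, 301–323.
3. Kazmi, K. Solving a system of split variational inequality problems. *Ann. Univ. Ferrara* **2016**, *62*, 71–82.
4. Chen, J.; Pitea, A.; Zhu, L.-J. Split systems of nonconvex variational inequalities and fixed point problems on uniformly prox-regular sets. *Symmetry* **2019**, *11*, 1279.
5. Bounkhel, M.; Tadj, L.; Hamdi, A. Iterative schemes to solve nonconvex variational problems. *J. Inequal. Pure Appl. Math.* **2003**, *4*, 1–14.
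6. Federer, H. Curvature measures. *Trans. Am. Math. Soc.* **1959**, *93*, 418–491.
7. Vial, J.-P. Strong and weak convexity of sets and functions. *Math. Oper. Res.* **1983**, *8*, 231–259.
8. Adly, S.; Nacry, F.; Thibault, L. Preservation of prox-regularity of sets with applications to constrained optimization. *SIAM J. Optim.* **2016**, *26*, 448–473.
9. Some remarks on prox-regular sets in Hilbert spaces. *arXiv* **2026**, arXiv:2612.16616.
10. Colesanti, A.; Manselli, P. On geometric properties of sets of positive reach in $\mathbf E^d$. *arXiv* **2007**, arXiv:math/0703634.
11. Lasry, J.-M.; Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.* **1986**, *55*, 257–266.
12. Azagra, D.; Cepedello Boiso, M. Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds. *Duke Math. J.* **2004**, *124*, 47–66.
13. Azagra, D.; Dobrowolski, T.; García-Bravo, M. Smooth approximations without critical points of continuous mappings between Banach spaces, and diffeomorphic extractions of sets. *arXiv* **2018**, arXiv:1811.07587.
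14. Kuperberg, K.; Reed, C. A rest point free dynamical system on $\mathbb R^3$ with uniformly bounded trajectories. *Fund. Math.* **1981**, *114*, 229–234.
15. Benyamini, Y.; Sternfeld, Y. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Am. Math. Soc.* **1983**, *88*, 439–445.
16. Lin, P.K.; Sternfeld, Y. Convex sets with the Lipschitz fixed point property are compact. *Proc. Am. Math. Soc.* **1985**, *93*, 633–639.
17. Moulis, N. Approximation de fonctions différentiables sur certains espaces de Banach. *Ann. Inst. Fourier* **1971**, *21*, 293–345.
18. Schoenberg, I.J. Metric spaces and completely monotone functions. *Ann. Math.* **1938**, *39*, 811–841.
19. Fu, J.H.G. Tubular neighborhoods in Euclidean spaces. *Duke Math. J.* **1985**, *52*, 1025–1046.
20. Clarke, F.; Ledyaev, Y.; Stern, R.; Wolenski, P. *Nonsmooth Analysis and Control Theory*; Springer: New York, NY, USA, 1998.
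21. Clarke, F.; Stern, R.; Wolenski, P. Proximal smoothness and the lower-$C^2$ property. *J. Convex Anal.* **1995**, *2*, 117–144.
22. Poliquin, R.; Rockafellar, R.; Thibault, L. Local differentiability of distance functions. *Trans. Am. Math. Soc.* **2000**, *352*, 5231–5249.
23. Bauschke, H.; Borwein, J. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **1996**, *38*, 367–426.
24. Lewis, A.; Luke, D.; Malick, J. Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.* **2009**, *9*, 485–513.
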